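\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{One Linear Feedback Gain Is $O(n^2)$-Optimal for Two-Sided ``Always''
Specifications under Every Noise with Independent Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to meet a metric temporal logic (MTL) specification under noise is
to plan one trajectory and track it. We bound what this architecture loses
against the best causal controller. We consider switched linear systems with $n$
states, a known switching schedule, a measured state and additive noise with
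independent increments, in discrete or continuous time. The specification is a
conjunction of ``always'' formulas whose predicates are two-sided bands that
together bound the state and the input. We prove that one time-varying state
feedback gain, determined by the noise-free model and the formula, has the
following property. If any controller satisfies the formula with probability
$1-\epsilon$, then this gain, tracking a suitable reference, satisfies it with
probability at least $1-2\epsilon$ once all bands, including those on the input,
are widened by the factor $55n^2$. The factor does not depend on the horizon, the
risk level, the noise law, the system matrices, or the numbers of inputs and
predicates. For symmetric noise the reference can also be chosen independently
of the law, with factor $28n^2$ and risk $4\epsilon$. In discrete time the gain
is a linear quadratic regulator whose weights come from a fixed-point argument,
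and polynomially many Riccati recursions yield a linear controller with memory
and a factor $O(n^2)$. We also give discrete-time systems on which no
law-independent controller, linear or not, achieves a factor below $n/2$.
\end{abstract}

\section{Introduction}
Requirements on a power grid with wind generation and storage are often bands
with deadlines. After a fault the frequency must remain in a wide band, and a few
seconds later it must be in a narrow one. Rotor speeds, line flows and converter
powers have bands of their own. Xu, Julius, Topcu and Chow~\cite{Xu} express such
requirements in MTL. They design inputs for the noise-free system, bound the
effect of noise by a stochastic control bisimulation function, and assemble a
feedback law from a library of simulated trajectories.

Methods of this kind give sufficient conditions. When one of them fails, the
designer cannot tell whether the specification is out of reach or the
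architecture is too simple. The best controller may be nonlinear, may use the
whole past, and may be tuned to the risk level and to the law of the wind, which
is rarely known. One could expect its advantage to grow with the horizon, with
the rarity of the tolerated failures, or with the tails of the noise. We prove
that, for band specifications, the advantage is bounded in terms of the state
dimension alone, provided the risk may be doubled.

\subsection{Related Works}
The margins in~\cite{Xu} come from the supermartingale bound of~\cite{Julius} and
scale like $\sqrt{T/\epsilon}$ for horizon $T$ and risk $\epsilon$. Much tighter
probabilistic tubes are now available~\cite{Liu}, and they have been combined
with tracking feedback and predicate erosion~\cite{Ma}. These results bound the
deviation in a given closed loop. They do not compare it with what an arbitrary
controller can achieve. Markov chain approximation~\cite{Fu} aims at the optimum
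itself, but it grids the state space.

Affine policies are exactly optimal for a class of scalar robust problems, and
this fails in higher dimension~\cite{BIP}. See~\cite{Murthy} for exact optimality
in a distributionally robust model. Nonlinear feedback can beat linear feedback
for peak criteria~\cite{Stoorvogel}. A priori approximation factors are known for
two-stage~\cite{BG} and multistage~\cite{Thoma} robust problems, and they depend
on the uncertainty set or its dimension. Duality gives bounds for individual
instances~\cite{HGK}. For chance-constrained covariance steering,~\cite{Kumagai}
compares memoryless affine policies with history-dependent affine ones.
Competitive control~\cite{Goel} gives pathwise guarantees for quadratic costs,
with a ratio that depends on the system matrices. We know of no published
comparison of linear and nonlinear control under joint chance constraints that is
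uniform in the horizon, the risk level and the noise law.

Our proofs borrow several ideas. The function $\psi_t$ below is the gauge of the
backward feasible set of~\cite{BR}. The central estimate is a weighted,
time-varying form of the bound of an impulse response by Hankel singular
values~\cite{BD,GCP}. Tuning regulator weights to meet output constraints is
classical for variance constraints~\cite{ZRS}. Passing from an average bound to a
uniform one by reweighting is familiar from oblivious routing~\cite{Racke} and
multiplicative weights~\cite{AHK}. The lower bound adapts the halving adversary
of online load balancing~\cite{ANR}.

\subsection{Contributions and Advantages}
All results concern the systems and formulas of Section~\ref{sec:pre}: linear
modes, a known schedule, additive noise with independent increments, and
two-sided bands that bound the state and the input.

\noindent\textbf{1. A converse for bisimulation functions:} If any controller has
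risk $\epsilon$, then outside an event of probability $2\epsilon$ all of its runs
are close to one another in a bisimulation function of the noise-free system
(Proposition~\ref{prop:converse}).

\noindent\textbf{2. One gain for all noise laws and risk levels:} A single
memoryless linear gain satisfies a pathwise bound with constant $27n^2$
(Theorem~\ref{th:path}). It therefore matches every causal controller, up to
$O(n^2)$ in the width of the bands and a constant factor in risk
(Theorem~\ref{th:main}). No moments of the noise and no stability of the modes
are assumed. In discrete time, a controller with memory and the same order of
guarantee is efficiently computable (Theorem~\ref{th:alg}), and a stabilizable
time-invariant problem on an infinite horizon admits a constant gain
(Theorem~\ref{th:lti}).

\noindent\textbf{3. Limits:} In discrete time the factor cannot be reduced below
$n/2$ (Theorem~\ref{th:lower}). We do not close the gap between $n$ and $n^2$.
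If a budget on the total control effort is added, affine control loses an
unbounded factor already for $n=1$ (Proposition~\ref{prop:budget}).

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^TPx$, and
$\norm{\cdot}_F$ for the Frobenius norm.

\subsection{Switched Stochastic Control Systems}
\begin{definition}[System]
The state is $x\in\R^n$, the input is $u\in\R^p$, and $z=(x,u)$. In continuous
time,
\begin{equation}\label{ct}
x(t)=\bar x+\int_0^t\big(A_{q(s)}x(s)+B_{q(s)}u(s)+d_{q(s)}\big)\,ds+w(t),
\qquad 0\le t\le T,
\end{equation}
where the schedule $q(\cdot)$ is known and has finitely many switches, and $w$ is
right-continuous with left limits. In discrete time, $t\in\{0,\dots,N-1\}$ and
\begin{equation}\label{dt}
x_0=\bar x+w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+d_t+w_{t+1},
\end{equation}
with arbitrary known $A_t,B_t,d_t$.
\end{definition}

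\begin{definition}[Trajectories]
A \textbf{nominal trajectory} is a solution with $w=0$. A \textbf{deviation
trajectory for $w$} is a solution with $\bar x=0$, $d=0$ and noise $w$. A
\textbf{free trajectory from time $t$} starts at time $t$ in any state and
follows the dynamics with $d=0$ and no noise. The input is arbitrary in all three
cases.
\end{definition}

\begin{definition}[Noise and controllers]
The noise is \textbf{admissible} if $w(0)$ and the increments of $w$ over disjoint
intervals are independent. In discrete time this means that the $w_t$ are
independent. It is \textbf{symmetric} if $-w$ has the law of $w$. A
\textbf{controller} $\pi$ is a measurable rule that produces an integrable input
whose value at time $t$ depends only on the noise up to $t$ and on an independent
random seed $\sigma$. Its run is denoted by $z^\pi=z^\pi(\sigma,w)$.
\end{definition}

The noise $\int_0^t\Sigma_{q(s)}\,dW(s)$ of~\cite{Xu}, with $W$ a Brownian
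motion, is admissible and symmetric for any matrices $\Sigma_q$. Jumps, heavy
tails and a random initial state are also allowed. The controllers include every
feedback law, with or without memory, whose closed loop has a strong solution.

\subsection{Metric Temporal Logic (MTL)}
The formula $\Box_{\mathcal I}\,p$ requires the predicate $p$ throughout the time
interval $\mathcal I$. We consider finite conjunctions
\begin{equation}\label{spec}
\varphi_r=\bigwedge_{j}\Box_{\mathcal I_j}\big(|c_j^Tz-b_j|\le r\big).
\end{equation}
The specification is $\varphi=\varphi_1$, and $\varphi_r$ widens each band about
its center by the factor $r$. The frequency, rotor speed and line flow
requirements of~\cite{Xu} have this form after scaling. In continuous time we
read ``throughout'' as ``almost everywhere'', because inputs are only measurable.
For state predicates, continuous noise and intervals of positive length, this is
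the usual meaning.

\begin{assumption}\label{as}
For every time $t$, $\norm{z}_t=\max\{|c_j^Tz|:t\in\mathcal I_j\}$ is a norm on
$\R^{n+p}$.
\end{assumption}

This assumption is in force throughout. It can be met by adding bounds on the
unconstrained variables. These may be arbitrarily loose, since their size does
not enter our factors.

Let $\norm{z}_\infty$ be the (essential) supremum of $\norm{z(t)}_t$, and let
$\rho(z)$ be the least $r$ such that $z$ satisfies $\varphi_r$. Then $\rho$ is
convex, and
\begin{equation}\label{tri}
\rho(z+z')\le\rho(z)+\norm{z'}_\infty,\qquad
\norm{z-z'}_\infty\le\rho(z)+\rho(z').
\end{equation}

\section{Control Bisimulation Function}
\subsection{The Function Induced by the Specification}
\begin{definition}
Let $\psi_t(x)$ be the infimum of the (essential) supremum of $\norm{y(s)}_s$
over $s\ge t$, taken over free trajectories $y$ that start in state $x$ at time
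$t$. In discrete time set $\psi_N=0$. The \textbf{level} of a deviation
trajectory $z$ is
\[
\Lambda(z)=
\begin{cases}
\max_t\,\max\{\norm{z_t}_t,\ \psi_{t+1}(A_tx_t+B_tu_t)\}&\text{in discrete time},\\
\esssup_t\,\max\{\norm{z(t)}_t,\ \psi_t(x(t))\}&\text{in continuous time}.
\end{cases}
\]
\end{definition}

The number $\psi_t(x-\tilde x)$ says how closely a noise-free trajectory from $x$
can be made to follow one from $\tilde x$. It plays the role of the control
autobisimulation function of~\cite{Xu}, although it need not be smooth. It is
used only in the analysis.

\begin{proposition}\label{prop:psi}
Each $\psi_t$ is a seminorm. In continuous time there is a constant $\kappa$,
depending on the system and the formula, such that for $s\le t<T$,
\[
\psi_t(x)\le\kappa|x|,\qquad \psi_t(x)\le\big(1+\kappa(t-s)\big)\psi_s(x).
\]
\end{proposition}
\begin{IEEEproof}
Free trajectories form a vector space, so $\psi_t$ is a seminorm. The zero input
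gives the first bound. Consider a free trajectory from $x$ at time $s$ with peak
$a$. Its state $x'$ at time $t$ has $\psi_t(x')\le a$. By Assumption~\ref{as},
$|x'-x|$ is at most a constant times $a(t-s)$. The triangle inequality and the
first bound now give the second, after enlarging $\kappa$.
\end{IEEEproof}

\subsection{A Converse for Arbitrary Controllers}
\begin{proposition}\label{prop:converse}
Let the noise be admissible, and let $\pi$ satisfy $\varphi_r$ with probability
at least $1-\epsilon$. There is a set $G$ of pairs $(\sigma,w)$ with
$\Prob(G)\ge1-2\epsilon$ such that any two runs $z,\tilde z$ of $\pi$ that come
from $G$ satisfy
\[
\rho(z)\le r,\qquad \Lambda(z-\tilde z)\le 2r .
\]
\end{proposition}
\begin{IEEEproof}
Let $w\oplus_tw'$ be the noise that equals $w$ up to time $t$ and has the
increments of $w'$ afterwards. With $w'$ drawn from the noise law, define for
every $(\sigma,w)$
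\[
Y_t(\sigma,w)=\Prob_{w'}\{\rho(z^\pi(\sigma,w\oplus_tw'))>r\}.
\]
By independence of the increments, $Y_t$ is the conditional probability of
failure given the past. It is a nonnegative martingale with mean at most
$\epsilon$, and at the final time it is the indicator of failure. Let $D$ be the
set of all times in the discrete case, and a countable dense set containing $T$
in the continuous case. Put $G=\{Y_t<1/2\text{ for all }t\in D\}$. Doob's maximal
inequality gives $\Prob(G)\ge1-2\epsilon$, and every run from $G$ has
$\rho\le r$.

Take two points of $G$, with runs $z$ and $\tilde z$, and a time $t\in D$. For
each point, the continuations $w'$ that lead to success have probability greater
than $1/2$. Hence one $w'$ leads to success for both. After time $t$ the two
continued runs see the same noise, so their difference is a free trajectory from
time $t$. By~\eqref{tri} its peak is at most $2r$.

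In discrete time, causality shows that this free trajectory begins with
$z_t-\tilde z_t$, which proves the claim. In continuous time it begins in the
state $\delta(t)$, where $\delta=x-\tilde x$. Thus $\psi_s(\delta(s))\le2r$ for
all $s\in D$ with $s<T$. At a continuity point $t\in(0,T)$ of $\delta$, let
$s\uparrow t$ in $D$. Proposition~\ref{prop:psi} gives
\[
\psi_t(\delta(t))\le(1+\kappa(t-s))\,2r+\kappa|\delta(t)-\delta(s)|\to2r .
\]
All but countably many $t$ are continuity points, and
$\norm{z-\tilde z}_\infty\le2r$ by~\eqref{tri}.
\end{IEEEproof}

\section{Stochastic Controller Synthesis}
\subsection{Feedforward Controller Synthesis}
The feedforward part is a nominal trajectory with the largest margin:
\begin{equation}\label{nominal}
z^*=(x^*,u^*)\in\arg\min\{\rho(z):z\text{ is a nominal trajectory}\}.
\end{equation}
In discrete time this is a linear program. In continuous time a minimizer exists
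by weak-$*$ compactness, since a bound on $\rho$ bounds $u$ in $L^\infty$.

\subsection{Feedback Controller Synthesis}
For a gain $K(\cdot)$, let $\mathcal Sw$ be the deviation trajectory for $w$ under
$u(t)=K(t)x(t)$. The map $\mathcal S$ is linear.

In discrete time our gain is a linear quadratic regulator (LQR) with one weight
for each constraint. Let $\Omega=\{(s,j):s\in\mathcal I_j\}$ and $M=|\Omega|$.
Given weights $\mu_{sj}>0$ on $\Omega$, set $P_N=0$ and define $P_t,R_t,K_t$
backwards by completing the square:
\begin{equation}\label{ric}
\sum_j\mu_{tj}(c_j^Tz)^2+|A_tx+B_tu|_{P_{t+1}}^2
=|x|_{P_t}^2+|u-K_tx|_{R_t}^2\qquad\text{for all }z=(x,u).
\end{equation}
The left side is positive definite by Assumption~\ref{as}. Hence
$P_t,R_t\succ0$, and all three matrices are continuous in $\mu$.

\begin{theorem}\label{th:path}
For the system~\eqref{ct} or~\eqref{dt} and a formula~\eqref{spec} satisfying
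Assumption~\ref{as}, there is a bounded measurable gain $K(\cdot)$ such that
\begin{equation}\label{pathwise}
\norm{\mathcal Sw}_\infty\le27n^2\,\Lambda(z')
\end{equation}
for every noise path $w$ and every deviation trajectory $z'$ for $w$. In discrete
time, $K$ is the LQR gain~\eqref{ric} for some positive weights.
\end{theorem}
\begin{IEEEproof}The proof is in the Appendix.\end{IEEEproof}

The input of $z'$ may be chosen with knowledge of the entire noise path. By
Proposition~\ref{prop:converse}, any controller with small risk supplies such
trajectories of small level. This gives the main result.

\begin{theorem}\label{th:main}
Let $K$ be the gain of Theorem~\ref{th:path}. Take any admissible noise, any
$r>0$, and any controller $\pi$ that satisfies $\varphi_r$ with probability at
least $1-\epsilon$.
\begin{itemize}
\item[(a)] There is a single run $(x^\dagger,u^\dagger)$ of $\pi$ such that the
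controller $u=u^\dagger+K(x-x^\dagger)$ satisfies $\varphi_{55n^2r}$ with
probability at least $1-2\epsilon$.
\item[(b)] If the noise is symmetric, then the controller
\begin{equation}\label{law}
u=u^*+K(x-x^*)
\end{equation}
satisfies $\varphi_{28n^2r}$ with probability at least $1-4\epsilon$.
\item[(c)] If the noise is centered Gaussian and $\epsilon\le1/20$,
then~\eqref{law} satisfies $\varphi_{82n^2r}$ with probability at least
$1-\epsilon$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}The proof is in the Appendix.\end{IEEEproof}

By (a), a library with one trajectory suffices, up to the stated factors. The
controller~\eqref{law} does not depend on the noise law, on $r$, on $\epsilon$ or
on $\pi$. So (b) compares whole distributions: the run $\hat z$ of~\eqref{law}
satisfies
\[
\Prob\{\rho(\hat z)>28n^2r\}\le4\,\inf_\pi\,\Prob\{\rho(z^\pi)>r\}
\qquad\text{for all }r>0 .
\]
In particular, the failure rate of one linear closed loop gives a lower bound on
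the risk of every controller. If the bands are hard limits, the factor can be
moved to the noise.

\begin{corollary}\label{cor}
Suppose $\rho(z^*)\le1-\delta$ with $\delta>0$. If some controller satisfies
$\varphi$ with probability at least $1-\epsilon$ under an admissible symmetric
noise $w$, then~\eqref{law} satisfies $\varphi$ itself with probability at least
$1-4\epsilon$ under the noise $\delta w/(27n^2)$.
\end{corollary}
\begin{IEEEproof}
Use~\eqref{tube} in the Appendix with $r=1$, the linearity of $\mathcal S$,
and~\eqref{tri}.
\end{IEEEproof}

We turn to computation in discrete time. For given weights, let $\Phi(s,t)$ be
the transition matrix of $x_{t+1}=(A_t+B_tK_t)x_t$, and put
\begin{gather*}
m_s=\sum_j\mu_{sj},\qquad a_{sj}=[\,I\ \ K_s^T\,]\,c_j,\qquad
H_s=\sum_j\mu_{sj}a_{sj}a_{sj}^T\succ0,\\
g_{sj,t}=R_t^{-1/2}B_t^T\Phi(s,t+1)^Ta_{sj}\quad(t<s),\qquad
\ell_t=\sum_{s>t}\sum_j\mu_{sj}|g_{sj,t}|,\qquad \eta_t=\sqrt{m_t}+\ell_t .
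\end{gather*}
Define
\begin{equation}\label{gamma}
\gamma_{sj}(\mu)=|a_{sj}|_{H_s^{-1}}\big(\sqrt{m_s}+\eta_s\big)
+\sum_{t<s}|g_{sj,t}|\,\eta_t .
\end{equation}
The Appendix shows that every such LQR satisfies~\eqref{pathwise} with the
computable constant $\max\gamma_{sj}(\mu)$. Weights that make this constant at
most $27n^2$ exist by a fixed-point argument, and we do not know how to find them
efficiently. Algorithm~\ref{alg} avoids this by averaging several regulators. Its
output is implementable, because $w_t$ can be recovered from the measured states.

\begin{algorithm}
\caption{Feedback law from repeated Riccati recursions.}\label{alg}
\begin{algorithmic}[1]
\State $\nu_\omega\gets1$ for all $\omega\in\Omega$; \ $L\gets\lceil M\ln M\rceil$
\For{$i=1,\dots,L$}
\State $\mu_\omega\gets\nu_\omega/\sum_{\omega'}\nu_{\omega'}+1/M$ for all $\omega$
\State compute the gain $K^i$ from~\eqref{ric} and $\gamma^i=\gamma(\mu)$
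from~\eqref{gamma}
\State $\nu_\omega\gets\nu_\omega\big(1+\gamma^i_\omega/(52n^2M)\big)$ for all $\omega$
\EndFor
\State \Return the controller that simulates the $L$ closed loops on the observed
noise and applies the mean of their inputs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
In discrete time, the causal linear controller of Algorithm~\ref{alg}
satisfies~\eqref{pathwise} with $151n^2$ in place of $27n^2$. When it replaces
$K$, parts (a), (b) and (c) of Theorem~\ref{th:main} hold with the factors
$303n^2$, $152n^2$ and $454n^2$.
\end{theorem}
\begin{IEEEproof}The proof is in the Appendix.\end{IEEEproof}

\section{Analytical Case Studies}
\subsection{Case Study I: Time-Invariant Regulation}
Suppose that a fixed plant must be kept in fixed bands forever. The noise may,
for example, be bounded, or act for a finite time that the designer does not
know.

\begin{theorem}\label{th:lti}
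Consider~\eqref{dt} with $N=\infty$, a constant stabilizable pair $(A,B)$, and
$\mathcal I_j=\{0,1,\dots\}$ for all $j$. Under Assumption~\ref{as},
Theorems~\ref{th:path} and~\ref{th:main} hold with a constant gain, which is the
stationary LQR gain for some constant positive weights $\mu_j$.
\end{theorem}
\begin{IEEEproof}The proof is in the Appendix.\end{IEEEproof}

\subsection{Case Study II: Dispatch with Advance Commitments}
In the next system, a load must be divided between the two halves of a period
before the disturbances in either half are seen. Fix $n\ge2$. Time runs through
the vertices of a complete binary tree of depth $n-1$ in preorder. The state is
$(x^0,\dots,x^{n-1})$, the input is scalar, $\bar x=0$ and $d=0$. The modes are as
follows, and coordinates that are not mentioned are held.
\begin{itemize}
\item At an inner vertex whose children have depth $i$, the new values of $x^0$
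and $x^i$ are $x^0+u$ and $x^0-u$.
\item At a leaf that is followed by a vertex of depth $i$, the new value of $x^0$
is $x^i$.
\end{itemize}
Noise enters only $x^0$. Call the value $y_v$ of $x^0$ at a vertex $v$ its
\emph{load}. While the left subtree of $v$ is visited, only deeper coordinates
and $x^0$ are overwritten. So the children of $v$ inherit $y_v+u_v$ and
$y_v-u_v$, to which their own noise is added. The formula $\varphi$ says that
every coordinate of $z$ always lies in $[-1,1]$.

For a leaf $\tau$, let $\mathcal L_\tau$ be the following admissible symmetric
law. The noise takes independent, equally likely values $\pm1/2$ at the $n$
vertices of the path from the root to $\tau$, and is zero elsewhere.

\begin{theorem}\label{th:lower}
Under each $\mathcal L_\tau$, some controller satisfies $\varphi$ with
probability one. However:
\begin{itemize}
\item[(a)] for every controller there is a $\tau$ such that $\rho\ge n/2$ with
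positive probability under $\mathcal L_\tau$;
\item[(b)] for every gain $K$ there is a $\tau$ such that the same holds for
$u=u^\dagger+K(x-x^\dagger)$, whatever the reference.
\end{itemize}
Hence the factors in Theorem~\ref{th:main}(a) and (b) cannot be reduced below
$n/2$, even if any constant multiple of the risk is allowed.
\end{theorem}
\begin{IEEEproof}The proof is in the Appendix.\end{IEEEproof}

\subsection{Case Study III: A Storage Budget}
The design in~\cite{Xu} also keeps the control effort small. Theorem~\ref{th:main}
covers limits on the input at each time, but it cannot be extended to a limit on
the total effort. Such a budget can be written with one more state, one more
input and one-sided predicates. So the restriction to two-sided bands matters.

\begin{proposition}\label{prop:budget}
For all $\vartheta\in(0,1]$ and $\epsilon>0$ there are a scalar discrete-time
system, a formula $\varphi$, a budget $J$ and an i.i.d.\ symmetric noise $w$ with
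the following properties. Under $w$, some controller achieves both $\varphi$ and
$\sum_t|u_t|\le J$ with probability at least $1-\epsilon$. Under $\vartheta w$,
every causal affine controller achieves both with probability at most $\epsilon$.
\end{proposition}
\begin{IEEEproof}
Take $x_t=w_t$, $S=4/\vartheta$, $\lambda=\vartheta/(32S)$, and
$J=2\lambda SN=\vartheta N/16$. Let $\varphi$ require $|x-u|\le1$ and $|u|\le S$
at all times. Let $|w_t|$ be $S$ with probability $\lambda$ and $1$ otherwise,
with an independent fair sign. The law $u_t=x_t\mathbf 1\{|x_t|=S\}$ satisfies
$\varphi$, and it meets the budget with probability tending to one as
$N\to\infty$.

An affine controller has $u_t=k_tx_t+{}$(a function of the past). Consider it
under the noise $\vartheta w$, conditionally on the past. If $k_t\le1/2$, then
$(1-k_t)\vartheta S\ge2$, so $\varphi$ fails at time $t$ with probability at least
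$\lambda/2$. If $k_t>1/2$, then $|u_t|\ge\vartheta/2$ with probability at least
$1/2$. One of the two cases occurs at $N/2$ or more times. In the first case the
success probability is at most $(1-\lambda/2)^{N/2}$. In the second the effort
stochastically dominates $(\vartheta/2)\,\mathrm{Bin}(\lceil N/2\rceil,1/2)$,
whose mean is at least $2J$. In both cases the success probability tends to zero,
uniformly over affine controllers.
\end{IEEEproof}

\section{Conclusions}
For linear systems with a known schedule, independent noise increments and
two-sided ``always'' specifications, one reference trajectory and one linear gain
come within $O(n^2)$ in band width, and a factor two in risk, of every causal
controller. The gain needs no statistical model of the noise. The best possible
factor lies between $n/2$ and $55n^2$. Its exact order remains open, as does the
efficient computation of a single memoryless gain.

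\section*{Appendix}
\noindent\textbf{Proof of Theorem~\ref{th:path}:}
Steps 1--3 treat discrete time, and Step 4 passes to continuous time.

Summing~\eqref{ric} along a free trajectory and polarizing gives the following
identity. For any two free trajectories $y=(x,u)$ and
$\tilde y=(\tilde x,\tilde u)$ from time $t$,
\begin{equation}\label{polar}
\sum_{s\ge t}\sum_j\mu_{sj}(c_j^Ty_s)(c_j^T\tilde y_s)
=x_t^TP_t\tilde x_t+\sum_{s\ge t}(u_s-K_sx_s)^TR_s(\tilde u_s-K_s\tilde x_s).
\end{equation}
For $\tilde y=y$ we call this quantity the cost of $y$.

\smallskip
\emph{Step 1: for all positive weights, the LQR response $z=\mathcal Sw$ satisfies}
\begin{equation}\label{step1}
|c_j^Tz_s|\le\gamma_{sj}(\mu)\,\Lambda(z'),\qquad (s,j)\in\Omega .
\end{equation}
By homogeneity assume $\Lambda(z')\le1$. Write $z'=(x',u')$ and
$\xi_t=R_t^{1/2}(K_tx'_t-u'_t)$.

We first bound $\xi_t$. By the definition of the level, there is a free
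trajectory $y$ from time $t$ with $y_t=z'_t$ and $\norm{y_s}_s\le1$ for all
$s\ge t$. (The infimum defining $\psi_{t+1}$ is attained, by compactness.) For a
unit vector $v\in\R^p$, let $y^v$ be the free trajectory that begins with
$y^v_t=(0,R_t^{-1/2}v)$ and then follows the feedback $K$. We have
$c_j^Ty^v_s=g_{sj,t}^Tv$ for $s>t$, and~\eqref{ric} gives
\begin{equation}\label{diag}
\sum_j\mu_{tj}(c_j^Ty^v_t)^2\le1 .
\end{equation}
For the pair $y,y^v$, the right side of~\eqref{polar} equals $-v^T\xi_t$. Hence
\[
|v^T\xi_t|\le\sum_{s\ge t}\sum_j\mu_{sj}|c_j^Ty^v_s|\le\sqrt{m_t}+\ell_t ,
\]
where the terms with $s=t$ are bounded by Cauchy--Schwarz and~\eqref{diag}. Thus
$|\xi_t|\le\eta_t$.

The trajectories $z=(x,u)$ and $z'$ see the same noise. So $e=x-x'$ satisfies
\begin{equation}\label{err}
e_0=0,\qquad e_{t+1}=A_te_t+B_t(K_tx_t-u'_t)=(A_t+B_tK_t)e_t+B_tR_t^{-1/2}\xi_t .
\end{equation}
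It follows that
\begin{equation}\label{decomp}
c_j^Tz_s=a_{sj}^Tx_s=a_{sj}^Tx'_s+\sum_{t<s}g_{sj,t}^T\xi_t .
\end{equation}
We also have $(x'_s,K_sx'_s)=z'_s+(0,R_s^{-1/2}\xi_s)$. The triangle inequality
for the norm $(\sum_j\mu_{sj}(c_j^T\cdot)^2)^{1/2}$, together with~\eqref{diag},
gives $|x'_s|_{H_s}\le\sqrt{m_s}+\eta_s$. Applying Cauchy--Schwarz to each term
of~\eqref{decomp} proves~\eqref{step1}.

\smallskip
\emph{Step 2: if $\sum\mu_{sj}=1$, then $\ell=(\ell_t)_t$ satisfies $|\ell|\le4n$.}

Fix a time $k$. For $t<k\le s$, the response factors through the state at time
$k$:
\[
g_{sj,t}=\Gamma_t^T\alpha_{sj},\qquad
\alpha_{sj}=P_k^{-1/2}\Phi(s,k)^Ta_{sj},\qquad
\Gamma_t=P_k^{1/2}\Phi(k,t+1)B_tR_t^{-1/2}.
\]
Identity~\eqref{polar} for closed-loop trajectories from time $k$ gives
$\sum_{s\ge k}\sum_j\mu_{sj}\alpha_{sj}\alpha_{sj}^T=I_n$. Next, start from
$x_0=0$, use $u_t=K_tx_t+R_t^{-1/2}v_t$ for $t<k$, and use $u_t=K_tx_t$
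afterwards. By~\eqref{polar} the total cost is $\sum_{t<k}|v_t|^2$, and the cost
from time $k$ on is $|\sum_{t<k}\Gamma_tv_t|^2$. So the matrix
$[\Gamma_0\ \cdots\ \Gamma_{k-1}]$ is a contraction. It has $n$ rows. Therefore
\begin{equation}\label{gram}
\sum_{s\ge k}\sum_j\mu_{sj}|\alpha_{sj}|^2=n,\qquad
\sum_{t<k}\norm{\Gamma_t}_F^2\le n .
\end{equation}

We now choose $k$ halfway between $t$ and $s$, on a clock adapted to the weights.
Assume $\ell\ne0$ and put $\lambda_t=\ell_t^2/|\ell|^2$, so that
$\sum_t\lambda_t=1$. Partition $[0,2]$ into intervals $U_{sj}$ of length
$\mu_{sj}$ and $V_t$ of length $\lambda_t$, in this order: all $U_{0j}$, then
$V_0$, then all $U_{1j}$, then $V_1$, and so on. Omit $V_t$ when $\lambda_t=0$.
Then $V_t$ lies to the left of $U_{sj}$ exactly when $t<s$. Define
\[
f(a,b)=|g_{sj,t}|/\sqrt{\lambda_t}\qquad\text{for }a\in U_{sj},\ b\in V_t,\ t<s,
\]
and $f=0$ elsewhere. Substituting $a=\theta+\tau$ and $b=\theta-\tau$,
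\begin{equation}\label{mid}
|\ell|=\sum_t\sqrt{\lambda_t}\,\ell_t=\iint f(a,b)\,da\,db
=2\int_0^2\!\!\int_0^\infty f(\theta+\tau,\theta-\tau)\,d\tau\,d\theta .
\end{equation}
Fix $\theta$, and choose $k$ such that $\theta$ lies in $V_{k-1}$ or in some
$U_{kj}$. Since $\ell_{N-1}=0$, we have $k\le N-1$. Every $V_t$ that meets
$[0,\theta)$ has $t<k$, and every $U_{sj}$ that meets $(\theta,2]$ has $s\ge k$.
Hence $f(a,b)\le F_1(a)F_2(b)$ for $b<\theta<a$, where $F_1=|\alpha_{sj}|$ on
$U_{sj}$ for $s\ge k$, $F_2=\norm{\Gamma_t}_F/\sqrt{\lambda_t}$ on $V_t$ for
$t<k$, and both functions vanish elsewhere. By~\eqref{gram}, $\int F_1^2\le n$
and $\int F_2^2\le n$. By Cauchy--Schwarz, the inner integral in~\eqref{mid} is
at most $n$. So $|\ell|\le4n$.

\smallskip
\emph{Step 3: choice of the weights.}

Let $\sum\mu_{sj}=1$. Step 2 gives $|\eta|\le1+4n$. Since
$\sum_j\mu_{sj}|a_{sj}|^2_{H_s^{-1}}=n$, we have
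$\sum_j\mu_{sj}|a_{sj}|_{H_s^{-1}}\le\sqrt{nm_s}$. Therefore
\[
\sum_{s,j}\mu_{sj}\gamma_{sj}
\le\sum_s\sqrt{nm_s}\,(\sqrt{m_s}+\eta_s)+\sum_t\ell_t\eta_t
\le\sqrt n\,(4n+2)+4n(4n+1)\le26n^2 .
\]
Multiplying $\mu$ by a positive scalar changes neither $K$ nor $\gamma$. So for
all positive weights,
\begin{equation}\label{avg}
\sum_{\omega\in\Omega}\mu_\omega\gamma_\omega(\mu)
\le26n^2\sum_{\omega\in\Omega}\mu_\omega .
\end{equation}
For $\nu$ in the probability simplex on $\Omega$, put
$\mu_\omega(\nu)=\nu_\omega+1/(26M)$. These weights are positive and sum to
$27/26$. By~\eqref{avg}, $\sum_\omega\nu_\omega\gamma_\omega(\mu(\nu))\le27n^2$.
The sets
\[
E_\omega=\{\nu:\gamma_\omega(\mu(\nu))\le27n^2\}
\]
are closed, and every $\nu$ lies in some $E_\omega$ with $\nu_\omega>0$. The
Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed subsets of
a simplex with this covering property have a common point. At that point all
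$\gamma_\omega$ are at most $27n^2$, and~\eqref{step1} gives~\eqref{pathwise}.

\smallskip
\emph{Step 4: continuous time.}

Take grids $(t_k)$ with steps $h_k\le h\to0$ that contain the switching times and
the endpoints of all $\mathcal I_j$. On step $k$ the matrices $A,B$ and the norm
are constant. Consider the Euler system with matrices $I+h_kA$ and $h_kB$. Let
$K^h_k$ be its gain from Steps 1--3, and let $\chi^h_k(z)$ be the least peak of
one of its free trajectories that begins with $z$ at step $k$. Then $\chi^h_k$ is
a norm, and the level of a sequence $(z'_k)$ is $\max_k\chi^h_k(z'_k)$. Every
sequence is a deviation trajectory for some noise. Below, the constants in
$O(\cdot)$ depend on the system and the formula, but not on the grid.

Continuing with zero input gives $\chi^h_k(z)=O(|z|)$. Apply the discrete result
to the sequence that equals $(x,0)$ at step $k$ and is zero elsewhere. The closed
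loop is then at $(x,K^h_kx)$ at step $k$, so $|K^h_kx|=O(|x|)$. Thus the piecewise
constant gains $K^h$ are uniformly bounded. Pass to a subsequence along which
they converge weak-$*$ in $L^\infty$ to a gain $K$. This choice does not depend
on $w$ or $z'$.

Let $z'$ be a deviation trajectory for $w$ with $\Lambda(z')\le1$. For almost
every $t$ in step $k$, we have $\norm{z'(t)}_t\le1$, and there is a free
trajectory $y$ from $x'(t)$ with peak at most $1+h$. Start the Euler system with
$z'(t)$ at step $k$, and on later steps use the step averages of the input of
$y$. By Gronwall's inequality, at each later step the Euler trajectory is within
$O(h)$ of the average of $y$ over that step. Hence
$\chi^h_k(z'(t))\le1+O(h)$. By convexity, the step averages
$\bar z'_k=(\bar x'_k,\bar u'_k)$ of $z'$ also satisfy
$\chi^h_k(\bar z'_k)\le1+O(h)$.

Apply the discrete result to $(\bar z'_k)$. By~\eqref{err}, the closed-loop state
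is $x^h_k=\bar x'_k+e^h_k$, where
\[
e^h_0=0,\qquad e^h_{k+1}=e^h_k+h_k\big[Ae^h_k+B(K^h_kx^h_k-\bar u'_k)\big],
\]
and $(x^h,K^hx^h)$ has peak at most $27n^2(1+O(h))$. So the linear interpolants
of $e^h$ are uniformly Lipschitz, and a further subsequence converges uniformly
to some $e$. The step averages converge to $z'$ in $L^1$. Hence $x^h\to x:=x'+e$
in $L^1$, and $K^hx^h\to Kx$ weakly in $L^1$. In the limit, $e(0)=0$ and
$\dot e=Ae+B(Kx-u')$. This means that $(x,Kx)=\mathcal Sw$. For each $c$, the set
$\{\norm{z}_\infty\le c\}$ is convex and closed in $L^1$, hence weakly closed. So
$\norm{\mathcal Sw}_\infty\le27n^2$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}:}
Let $G$ be the set from Proposition~\ref{prop:converse}.

(a) We may assume $\epsilon<1/2$, so that $G$ is not empty. Fix
$(\sigma^\dagger,w^\dagger)\in G$ and let $z^\dagger$ be its run. Under the noise
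$w$, the tracking controller produces
$\hat z=z^\dagger+\mathcal S(w-w^\dagger)$. If $(\sigma,w)\in G$, then
$z^\pi(\sigma,w)-z^\dagger$ is a deviation trajectory for $w-w^\dagger$ of level
at most $2r$. By~\eqref{pathwise} and~\eqref{tri},
$\rho(\hat z)\le r+54n^2r\le55n^2r$.

(b) We may assume $\epsilon<1/4$. By symmetry, $(\sigma,w)$ and $(\sigma,-w)$ both
lie in $G$ with probability at least $1-4\epsilon>0$. On this event let $z^+$ and
$z^-$ be the two runs. Their mean is a nominal trajectory with $\rho\le r$, so
$\rho(z^*)\le r$. Moreover, $(z^+-z^-)/2$ is a deviation trajectory for $w$ of
level at most $r$. Hence
\begin{equation}\label{tube}
\Prob\{\norm{\mathcal Sw}_\infty>27n^2r\}\le4\epsilon .
\end{equation}
The run of~\eqref{law} is $z^*+\mathcal Sw$, so (b) follows from~\eqref{tri}.

(c) Borell's lemma~\cite{Borell} states that if a symmetric convex set $C$ has
measure $\beta>1/2$ under a centered Gaussian law, then for $\tau\ge1$ the
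complement of $\tau C$ has measure at most
$\beta((1-\beta)/\beta)^{(\tau+1)/2}$. Apply it to~\eqref{tube} with $\tau=3$:
\[
\Prob\{\norm{\mathcal Sw}_\infty>81n^2r\}\le\frac{16\epsilon^2}{1-4\epsilon}
\le\epsilon .
\]
Together with $\rho(z^*)\le r$, this proves (c). \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:alg}:}
In every round the weights sum to $2$, so~\eqref{avg} gives
$\sum_\omega\mu_\omega\gamma^i_\omega\le52n^2$. Put
$\zeta^i_\omega=\gamma^i_\omega/(52n^2M)$. From $\mu_\omega\ge1/M$ we get
$\zeta^i_\omega\in[0,1]$. From $\mu_\omega\ge\nu_\omega/\sum\nu$ we get
$\sum_\omega\nu_\omega\zeta^i_\omega\le\sum\nu/M$. So at the end
$\sum\nu\le Me^{L/M}\le e^{2L/M}$. Since $1+\zeta\ge2^\zeta$ on $[0,1]$, it
follows that $(\ln2)\sum_i\zeta^i_\omega\le2L/M$. Equivalently,
\[
\frac1L\sum_{i=1}^L\gamma^i_\omega\le\frac{104n^2}{\ln2}<151n^2
\qquad\text{for all }\omega\in\Omega .
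\]
The response of the averaged controller is the mean of the $L$ responses,
so~\eqref{step1} gives the pathwise bound. The proof of Theorem~\ref{th:main} uses
only this bound and linearity. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lti}:}
Maxima over time are now suprema. Take constant weights $\mu_j>0$ with sum $1$.
The stage cost is positive definite and $(A,B)$ is stabilizable. So~\eqref{ric}
has a constant solution $P,R\succ0$, $K$ for which $F=A+BK$ is Schur stable, and
this solution is continuous in $\mu$. Identity~\eqref{polar} remains valid when
one trajectory is bounded and the other eventually follows $K$, because the
boundary term tends to zero. Hence Step 1 and the bounds~\eqref{gram} carry over.

Now $m_t=1$, the quantities $a_j$, $H$ and $\ell_t=\ell_0$ do not depend on time,
and $g_{sj,t}^T=a_j^TF^{s-t-1}BR^{-1/2}$. Thus
\[
\gamma_{sj}\le\gamma_j:=|a_j|_{H^{-1}}(2+\ell_0)
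+(1+\ell_0)\sum_{s\ge1}|g_{sj,0}| .
\]
The series converges locally uniformly in $\mu$, so $\gamma_j$ is continuous. For
$i\ge0$ put $\alpha_i^2=\sum_j\mu_j|P^{-1/2}(F^i)^Ta_j|^2$ and
$\beta_i=\norm{P^{1/2}F^iBR^{-1/2}}_F$. By~\eqref{gram}, $\sum\alpha_i^2=n$ and
$\sum\beta_i^2\le n$. Splitting the exponent $s-1$ as $i+i$ or $i+(i+1)$ gives
$\ell_0\le\sum_i\alpha_i(\beta_i+\beta_{i+1})\le2n$. Therefore
\[
\sum_j\mu_j\gamma_j\le\sqrt n\,(2+2n)+(1+2n)\,2n\le26n^2 .
\]
Extend $\gamma_j$ to all positive weights by scale invariance. The fixed-point
argument of Step 3, on the simplex indexed by $j$, gives~\eqref{pathwise}.

In Proposition~\ref{prop:converse}, $Y_t$ converges almost surely to the
indicator of failure. After a null set is removed from $G$, every run from $G$
again has $\rho\le r$. The minimum in~\eqref{nominal} is attained, by compactness
in the product topology when it is finite. The remaining arguments for
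Proposition~\ref{prop:converse} and Theorem~\ref{th:main} are unchanged.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}:}
Given $\tau$, use $u=0$ except at the inner vertices of the path to $\tau$. At
such a vertex $v$, choose $u_v=\pm y_v$ so that the child on the path inherits
$0$ and the other child inherits $2y_v$. The loads are then $\pm1/2$ on the path
and $\pm1$ off it. All stored values and inputs lie in $[-1,1]$, so $\varphi$
holds.

(a) Fix a controller and a value of its seed. We build a path from the root, with
noise $+1/2$ at each of its vertices and zero elsewhere. Suppose the path has
reached $v$. By causality, $u_v$ is determined by the part of the path already
built. One child of $v$ inherits at least $y_v$, and we extend the path to that
child. The load grows by at least $1/2$ at each level, so it is at least $n/2$ at
the final leaf $\tau$. This noise sequence has probability $2^{-n}$ under
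$\mathcal L_\tau$. There are finitely many leaves, so one of them arises for a set
of seeds of positive probability.

(b) Apply the construction to $u=Kx$, and let $\tau$ and $w$ be its outcome. For
any reference, the runs under $w$ and $-w$ differ by $2\mathcal Sw$. So one of
them has a load of modulus at least $n/2$ at $\tau$. Both sequences have positive
probability under $\mathcal L_\tau$. \hfill$\blacksquare$

\end{document}
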